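# Exact Bayesian CVaR exponents for sequential Gaussian mean estimation under strong local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prior-predictive conditional value-at-risk (CVaR) of squared error for a Gaussian mean in $[-1,1]$ with known variance $\sigma^2\le1$, under sequentially interactive local differential privacy (LDP). The prior is fixed in advance and dominates a multiple of the uniform law on some interval. For privacy levels $\varepsilon_i\le1$ and tail probability $\delta\ge\exp(-\sum_i\varepsilon_i^2/19)$, the optimal CVaR with $n$ users is $e^{o(n)}\big(\sigma^2+\delta^{-1}\exp(-\sum_i\mathcal E(\varepsilon_i))\big)$, where $\mathcal E(\varepsilon)\approx\varepsilon^2/12$ is explicit. For a common level $\varepsilon\le1$ and fixed $\delta$, this gives a sharp threshold at $n=2\log(1/\sigma)/\mathcal E(\varepsilon)$. Above it, the rate in the lower bound of Bongole, Zamani, Oechtering, and Skoglund is attained. Below it, that rate is too small by an exponential factor. We also give an example, with some large privacy levels and an exponentially small $\delta$, in which reversing the order of the users changes the optimal CVaR from a constant to an exponentially small quantity.

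## I. Introduction

Under local differential privacy, each user randomizes an observation before the learner sees it. In the sequential model, the learner may choose each user's randomization after reading the earlier reports. Users may also demand different levels of privacy.

Bongole, Zamani, Oechtering, and Skoglund [1] evaluate such procedures by the CVaR of the loss under the joint law of parameter and transcript. For a Gaussian mean in $[-R,R]$, levels $\varepsilon_i\le1$, and small tail probability $\delta$, they prove a lower bound of order

$$\min\Big\{R^2,\ \frac{\sigma^2\log(1/\delta)}{\sum_i\varepsilon_i^2}\Big\}.\tag{1}$$

Their prior has two points, whose separation depends on the sample size and on $\delta$. They leave open continuous priors, matching upper bounds, and examples in which a CVaR converse is substantially stronger than the corresponding quantile bound.

The bound (1) measures the cost of refining an estimate at scale $\sigma$. A private learner must also locate the mean within a range that may be much larger than $\sigma$. CVaR is sensitive to this step, because it charges every rare localization failure according to its size.

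We determine this second cost to first order in the exponent. Define

$$\mathcal E(\varepsilon):=3\log\frac{1+2\cosh(\varepsilon/3)}{3}-2\log\cosh\frac{\varepsilon}{6}.\tag{2}$$

For $\varepsilon_i\le1$ and $\log(1/\delta)\le\sum_i\varepsilon_i^2/19$, localization contributes $\delta^{-1}\exp(-\sum_i\mathcal E(\varepsilon_i))$, up to subexponential factors.

The lower bound follows from a change of measure. Attaining it is harder, since errors must be controlled at all scales at once. A fixed fraction of the users cannot be set aside to check coarse decisions without losing part of the exponent. Our procedure uses the same report both to refine the estimate and to check the coarser decisions.

### A. Contributions

The lower bounds hold for every fixed prior that dominates a multiple of the uniform law on an interval. The procedures do not use the prior.

1. **A localization converse.** We prove a nonasymptotic CVaR lower bound for all privacy levels. It does not vanish as $\sigma\to0$.

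2. **A matching procedure.** For arbitrary levels $\varepsilon_i\le1$ in any order, and in the tail range above, we determine the optimal CVaR up to a factor $e^{o(n)}$.

3. **A sharp threshold for the rate (1).** Suppose that $\varepsilon_i\le1$, that $\sum_i\varepsilon_i^2$ grows linearly, and that $\log(1/\delta)=o(n)$. Then the transition between tightness and exponential looseness of (1) occurs at $\sum_i\mathcal E(\varepsilon_i)=2\log(R/\sigma)$.

4. **Three separations at very low noise.** The optimal CVaR can be exponentially larger than the optimal quantile at the same level. Noninteractive procedures can be exponentially worse than sequential ones. Outside the range of item 2, the order of the users can decide whether the CVaR decays at all.

Section II gives the model, and Sections III and IV give the lower and upper bounds. Section V derives the threshold, and Section VI treats the order of the users. Sections VII and VIII discuss prior work and limitations. The proofs are in the appendices.

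## II. Private Mean Estimation and Bayesian Risk

This section specifies the experiment, the class of priors, and the risk criterion.

### A. Observation model

After rescaling, $R=1$. Let $X_1,\dots,X_n$ be i.i.d. $\mathcal N(\theta,\sigma^2)$, where $\theta\in[-1,1]$ and $\sigma\in(0,1]$ is known.

User $i$ releases one report $Z_i\sim Q_i(\cdot\mid X_i)$ in a standard Borel space. The channel $Q_i$ may depend on earlier reports and on public randomness. For a known level $\varepsilon_i>0$, it satisfies

$$Q_i(B\mid x)\le e^{\varepsilon_i}Q_i(B\mid x')\qquad\text{for all }x,x',B.$$

A procedure consists of these channels and an estimator $\widehat\theta$. It is *noninteractive* if the channels do not depend on earlier reports. Write

$$S_n:=\sum_{i=1}^n\varepsilon_i^2,\qquad E_n:=\sum_{i=1}^n\mathcal E(\varepsilon_i).$$

Appendix A shows that

$$0.0824\,\varepsilon^2\le\mathcal E(\varepsilon)\le\varepsilon^2/12\qquad(0<\varepsilon\le1).\tag{3}$$

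### B. Fixed-prior Bayesian CVaR

For $\alpha\in(0,1)$, put $\delta:=1-\alpha$ and $L:=\log(1/\delta)$. For a random variable $Y\ge0$, the representation of [2] is

$$\operatorname{CVaR}_\alpha(Y)=\inf_{s\ge0}\big\{s+\delta^{-1}\mathbb E(Y-s)_+\big\}.\tag{4}$$

In particular, for every $y>0$,

$$\operatorname{CVaR}_\alpha(Y)\ge y\min\{1,\Pr(Y\ge y)/\delta\}.\tag{5}$$

Let $\mathfrak C_\alpha(\mu)$ be the infimum over procedures of $\operatorname{CVaR}_\alpha((\widehat\theta-\theta)^2)$ when $\theta\sim\mu$.

**Definition II.1 (Regular prior).** A prior $\mu$ on $[-1,1]$ is *regular* if $\mu\ge c_0\operatorname{Unif}(I)$ for some $c_0>0$ and some interval $I$ of length $D>0$.

The prior stays fixed as $n\to\infty$, while $\sigma$, $\alpha$, and the privacy levels may vary. The symbol $c_\mu$ denotes a positive constant depending only on $\mu$, and $C$ denotes an absolute constant. Both may change between occurrences.

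## III. Bayesian CVaR Lower Bounds

This section gives the converse for sequential procedures, followed by an additional one for noninteractive procedures.

**Theorem III.1 (Localization converse).** *Let $\mu$ be regular. For all $n$, $\sigma$, $\alpha$, and $\varepsilon_i>0$,*

$$\mathfrak C_\alpha(\mu)\ge\frac{c_\mu}{(1+\sum_i\varepsilon_i)^2}\min\Big\{\frac{e^{-E_n}}{\delta},\ e^{-S_n/36-\sqrt{S_n}}\Big\}.\tag{6}$$

*If all $\varepsilon_i\le1$, then also*

$$\mathfrak C_\alpha(\mu)\ge c_\mu\min\{1,\ \sigma^2(1+L)/S_n\}.\tag{7}$$

**Remark III.2 (The two bounds).** Inequality (7) is the two-point argument behind (1), averaged over translations. The improvement is (6). Its exponent is Gallager's function $E_0(2)$, maximized over private channels.

The next result limits the exponent when the channels are chosen in advance.

**Proposition III.3 (Noninteractive procedures).** *Let $\mu$ be regular and all $\varepsilon_i\le1$. Every noninteractive procedure has Bayesian CVaR at least*

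$$c_\mu\min\big\{1,\ \delta^{-1}e^{-S_n/14-\sqrt{S_n}}\big\}.$$

## IV. Attaining the Lower Bound

This section first states an inequality for one user and then gives the resulting guarantee for $n$ users.

### A. Refining and checking with one report

Consider $K$ groups of candidate values with masses $q_1,\dots,q_K>0$. An extra symbol $\dagger$, with mass $q_\dagger>0$, stands for all candidates rejected at coarser scales. Order the groups by decreasing mass and define

$$w_x:=q_x^{1/3},\qquad v_x:=\sum_{y>x}w_y,\qquad A(q):=\sum_{x=1}^Kw_xv_x^2.$$

Fix $\beta:=0.77$. For $\eta\in[0,1]$, with the convention $A^0=1$, let

$$G_\eta(q):=A(q)^{1-\eta}\Big(\sum_{x=1}^Kq_x\Big)^{\eta(1-\beta)}q_\dagger^{\eta\beta}.$$

The factor $A$ measures uncertainty among the groups. The other two factors measure confusion between the groups and $\dagger$. The following lemma shows that one report contracts any such combination at the rate appearing in the converse.

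**Lemma IV.1 (One-user contraction).** *For every $0<\varepsilon\le1$, $\eta\in[0,1]$, and $q$, there is an $\varepsilon$-LDP channel $Q$ on $\{1,\dots,K,\dagger\}$, with finitely many outputs, such that*

$$\sum_zG_\eta\big(q\,Q(z\mid\cdot)\big)\le e^{-\mathcal E(\varepsilon)}G_\eta(q).$$

### B. The exact exponent

Applying the lemma at an adaptively chosen scale gives a bound that is uniform in the mean.

**Theorem IV.2 (Private localization).** *There is a sequence $M_n=e^{o(n)}$, depending only on $n$, with the following property. For all $\sigma\in(0,1]$ and $\varepsilon_i\in(0,1]$, some procedure satisfies*

$$\sup_{|\theta|\le1}\mathbb E_\theta\big[(\widehat\theta-\theta)^2\,\mathbf 1\{|\widehat\theta-\theta|>M_n\sigma\}\big]\le M_ne^{-E_n}.$$

Together with Theorem III.1, this gives the main result.

**Theorem IV.3 (Exact CVaR exponent).** *Fix a regular prior $\mu$. Uniformly over $\sigma\in(0,1]$, $\varepsilon_i\in(0,1]$, and $\alpha$ with $L\le S_n/19$,*

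$$\log\mathfrak C_\alpha(\mu)=\log\Big(\sigma^2+\frac{e^{-E_n}}{1-\alpha}\Big)+o(n).\tag{8}$$

**Remark IV.4 (Interaction is necessary).** Suppose also that $\alpha$ is fixed, $S_n$ grows linearly, and $\sigma\le e^{-n}$. Since $0.0824>1/14$, Proposition III.3 shows that every noninteractive procedure is exponentially suboptimal.

## V. Consequences for Two-Point and Quantile Bounds

This section identifies when the rate (1) is correct and then compares CVaR with the quantile at the same level.

**Theorem V.1 (Threshold for the parametric rate).** *Fix a regular prior $\mu$ and $\lambda\in(0,1)$. Assume $\varepsilon_i\le1$, $\liminf S_n/n>0$, and $L=o(n)$.*

*(a) If $2\log(1/\sigma)\le(1-\lambda)E_n$, then for all large $n$,*

$$c_\mu\frac{\sigma^2(1+L)}{S_n}\le\mathfrak C_\alpha(\mu)\le\frac C\lambda\,\frac{\sigma^2(1+L)}{S_n}.$$

*(b) If $2\log(1/\sigma)\ge(1+\lambda)E_n$, then $\mathfrak C_\alpha(\mu)\ge\sigma^2e^{\lambda E_n-o(n)}$.*

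**Remark V.2 (Critical sample size).** For a common level $\varepsilon\le1$ and general range $R$, the threshold is $n=2\log(R/\sigma)/\mathcal E(\varepsilon)$. By (3), it lies between $24$ and $24.3$ times $\varepsilon^{-2}\log(R/\sigma)$.

The next corollary gives a problem of the kind requested at the end of [1].

**Corollary V.3 (CVaR and quantiles).** *Fix a regular prior, $\alpha\in(0,1)$, and a common level $\varepsilon\le1$. Let $\sigma\le e^{-n}$. For all large $n$, some procedure has an $\alpha$-quantile of squared error at most $e^{-n\varepsilon^2/5}$. In contrast, $\mathfrak C_\alpha(\mu)\ge e^{-n\varepsilon^2/12-o(n)}$.*

## VI. The Order of the Users

Both (1) and (8) are symmetric in the privacy levels. This section shows that no symmetric formula can describe the optimal CVaR for all privacy levels and tail probabilities.

**Theorem VI.1 (Dependence on order).** *Fix a regular prior $\mu$. Take $1000k$ users with level $1/2$ and $k$ users with level $500$, so that $n=1001k$. Let $\sigma\le e^{-n}$ and $1-\alpha=e^{-279.5k}$. For all large $k$:*

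*(a) if the users with level $1/2$ come first, then $\mathfrak C_\alpha(\mu)\ge D^2/36$;*

*(b) if they come last, then $\mathfrak C_\alpha(\mu)\le Ce^{-k/10}$.*

**Remark VI.2 (Origin of the asymmetry).** Users with strong privacy separate two candidates faster than three. Users with weak privacy reduce many candidates to two faster than they decide between the last two. The second order gives each class the task at which it is better. The numerical values are chosen to keep the proof short.

## VII. Relation to Prior Work

This section compares the results with earlier work on private estimation and credits the ideas taken from coding theory. Table I lists the closest results.

**Table I. Comparison with related results.**

| Work | Setting | Result |
|---|---|---|
| Bongole et al. [1] | Gaussian mean, heterogeneous LDP | CVaR lower bound (1) for a two-point prior |
| Joseph et al. [4]; Gaboardi et al. [5] | Gaussian mean, LDP | High-probability rates after localization |
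| Kalinin and Steinberger [6] | Gaussian mean, fixed variance, $\varepsilon\le1.04$ | Optimal asymptotic variance |
| Aliakbarpour et al. [7] | Bounded data, heterogeneous LDP | Minimax quantiles up to constants |
| Merhav [10] | Fixed channel without feedback | Bounds on moment exponents |
| This article | Gaussian mean, sequential LDP, $\varepsilon_i\le1$ | Exact CVaR exponent for $L\le S_n/19$ |

### A. Private estimation

Localization followed by sign queries is the approach of [4], and the contraction inequality behind (7) is from [3]. These results do not identify the exponential cost of localization under squared error.

The reduction to channels with two likelihood values is the staircase principle of Kairouz, Oh, and Viswanath [8]; see [9] for general spaces. Our channels output a random subset, as in [11]. Their coordinates are dependent, and the dependence is chosen from the current weights. The frequency estimate in Appendix D is of the type used in [12].

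### B. Error exponents and noisy search

Without observation noise, the problem resembles the transmission of a real number over a noisy channel. The closest work is Merhav [10], who bounds moment exponents through Gallager's function and analyzes quantization followed by block coding. Noisy search with squared error is studied in [13], [14]. Sahai [15] relates Gallager's function to delay exponents with feedback, and [16] treats fixed-length feedback reliability.

In those works the channel is fixed and the encoder knows the message. Here the channel is optimized, the privacy constraint changes from user to user, and each user sees a different noisy sample.

Several proof ideas come from this literature:

- The tilted-channel converse and the averaging over pairs follow Shannon, Gallager, and Berlekamp [17].
- Tilted posteriors in feedback coding go back to Zigangirov [18].
- The gap between two and three messages is due to Berlekamp [19].
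- Giving all rejected candidates one symbol is related to the special-message codes of [20].
- Our smooth maximum over scales is in the spirit of Blackwell approachability [21].

## VIII. Discussion

This section records the scope of the results.

### A. Precision

Equation (8) has an error of $o(n)$, so its localization term is informative when $S_n$ is of order $n$. We do not determine the subexponential factor. The procedure stores up to $1/\sigma$ weights, and we make no claim of computational efficiency.

### B. Limitations and extensions

Some restriction on the privacy levels is necessary. As $\varepsilon\to\infty$, we have $\mathcal E(\varepsilon)\sim2\varepsilon/3$, whereas the two-point bound (16) allows only about $\varepsilon/2$ per user. We have not found the largest level for which (8) holds.

We also leave open the exponent for $L>S_n/19$ and the exact noninteractive exponent. Theorem VI.1 shows that a fully general answer must depend on the order of the users.

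## IX. Conclusion

For privacy levels at most one and $\log(1/\delta)\le S_n/19$, the optimal Bayesian CVaR under a regular prior is the sum of a noise term and an explicit localization term, up to subexponential factors. When $S_n$ grows linearly and $\log(1/\delta)=o(n)$, their crossing point separates the regime in which the two-point rate (1) cannot be improved from the regime in which it can be improved exponentially.

## Appendix A. Scalar Estimates and the One-User Contraction

For a level $\varepsilon$ and $f\in[0,1]$, define

$$\psi_f(s):=\log(1-f+fe^{s\varepsilon}),\qquad g(f):=\psi_f(1)-3\psi_f(1/3),\qquad r(f):=\psi_f(1)-\varepsilon f.$$

**Lemma A.1 (Scalar estimates).** *We have $\max_fg(f)=\mathcal E(\varepsilon)$, attained at $f^*=(1+e^{a^*\varepsilon})^{-1}$ for some $a^*\in[1/3,4/9]$. For any $f=(1+e^{a\varepsilon})^{-1}$,*

$$\frac{\varepsilon^2}{12}\Big(1-\frac{\varepsilon^2}{4}\Big[\big(a-\tfrac49\big)^2+\tfrac7{162}\Big]\Big)\le g(f)\le\frac{\varepsilon^2}{12},$$

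$$r(f)\ge\frac{\varepsilon^2}{8}\Big(1-\frac{\varepsilon^2}{4}\Big[\big(a-\tfrac13\big)^2+\tfrac1{18}\Big]\Big).$$

*Proof.* Put $t=e^{\varepsilon/3}$. The derivative $g'$ changes from positive to negative at

$$f^*=\frac{t+2}{2(t^2+t+1)}.$$

Substitution gives $e^{-g(f^*)}=27t^2(1+t)^2/[4(1+t+t^2)^3]$, which is (2).

Next, $(1-f^*)/f^*=t(2t+1)/(t+2)$, and $1\le(2t+1)/(t+2)\le t^{1/3}$. The last inequality is equivalent to $(t^{1/3}-1)^3(t^{1/3}+1)\ge0$. This gives the range of $a^*$.

Taylor's formula gives

$$g(f)=\int_0^1\min\{2s,1-s\}\,\psi_f''(s)\,ds,\qquad r(f)=\int_0^1(1-s)\,\psi_f''(s)\,ds.$$

The kernels have masses $1/3$ and $1/2$. After normalization, their means are $4/9$ and $1/3$, and their variances are $7/162$ and $1/18$. Now use $\psi_f''(s)=\frac{\varepsilon^2}{4}\operatorname{sech}^2(\varepsilon(s-a)/2)$ and $1-x^2\le\operatorname{sech}^2x\le1$. ∎

Taking $a=4/9$ in the lower bound proves (3).

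*Proof of Lemma IV.1.*

*1) Record two properties of $A$.* For any ordering of the groups,

$$\sum_xw_xv_x^2=2\sum_{x<y<z}w_xw_yw_z+\sum_{x<y}w_xw_y^2.$$

Hence the decreasing order minimizes this expression, and every other order gives an upper bound on $A$. In the decreasing order,

$$v_1^3=\sum_{x<K}(v_x^3-v_{x+1}^3)\le3\sum_{x<K}w_{x+1}v_x^2\le3A.$$

Therefore

$$(w_1+v_1)v_1^2\le4A.\tag{9}$$

*2) Construct a dependent random subset.* Put $\tau=e^{\varepsilon/3}-1<0.4$, and let $p\in[0.35,0.6]$. We construct $\xi\in\{0,1\}^K$ with

$$\mathbb E\xi_x=p\ \text{ for all }x,\qquad\mathbb EA(qe^{\varepsilon\xi})\le(1+\tau p)^3A(q).\tag{10}$$

Let $\bar y=1+\tau p$ and $c=\bar y/(1+\bar y)$. Draw $\xi_K\sim\operatorname{Bern}(p)$. For $x=K-1,\dots,1$, put $B_x=v_x^{-1}\sum_{y>x}w_y\xi_y$, and draw $\xi_x$ with conditional mean $p-c(B_x-p)$.

This number lies in $[0,1]$. Indeed, $p(1+c)<0.94$. Also, $p\ge c(1-p)$ is equivalent to $\bar y(1-2p)\le p$, whose left side is at most $0.342$. By induction, every coordinate has mean $p$.

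The variable $y=1+\tau B_x$ is at least $1$ and has mean $\bar y$. Thus

$$\mathbb E[(1+\tau\xi_x)y^2]=\bar y^3+\mathbb E\big[(y-\bar y)^2(\bar y-c(y+\bar y))\big]\le\bar y^3.$$

Multiply by $w_xv_x^2$, sum over $x$, and use Step 1. This proves (10).

*3) Turn the subset into a private channel.* Given parameters $f$ and $b$, draw $\xi_\dagger\sim\operatorname{Bern}(f)$. Then apply Step 2 with $p=f-b(\xi_\dagger-f)$. Let $\nu$ be the resulting law. All $K+1$ coordinates have mean $f$, so

$$Q(\xi\mid x):=\nu(\xi)\exp(\varepsilon\xi_x-\psi_f(1))$$

is an $\varepsilon$-LDP channel.

Put $u=\eta\beta$, and let $\Gamma=\sum_zG_\eta(qQ(z\mid\cdot))/G_\eta(q)$. The function $G_\eta$ is homogeneous of degree one. Conditioning on $\xi_\dagger$ and applying Jensen's inequality and (10) gives

$$\Gamma\le e^{-\psi_f(1)}\,\mathbb E e^{F(p)+\varepsilon u\xi_\dagger},\qquad F(p):=3(1-\eta)\psi_p(1/3)+(\eta-u)\psi_p(1).$$

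The function $F$ is concave, and $F'(f)=(1-u)\varepsilon d$. Here $d$ is a convex combination of the values of

$$\frac{e^x-1}{x(1-f+fe^x)}\qquad\text{at }x=\varepsilon/3\text{ and }x=\varepsilon.$$

Bound $F$ by its tangent at $f$, and apply Hoeffding's lemma to $\xi_\dagger$. This yields

$$-\log\Gamma\ge\Big(1-\frac u\beta\Big)g(f)+u\,r(f)-\frac{\varepsilon^2}{8}\big(u-(1-u)db\big)^2.\tag{11}$$

*4) Treat $0\le u\le0.115$.* Take $f=f^*\in[0.39,0.5]$ and $b=0$. Lemma A.1 gives $r(f)\ge0.1228\varepsilon^2$ and $g(f)/\beta\le0.1083\varepsilon^2$. Their difference is at least $0.0145\varepsilon^2\ge u\varepsilon^2/8$. Hence the right side of (11) is at least $g(f^*)=\mathcal E(\varepsilon)$.

*5) Treat $0.115\le u\le0.23$.* Take $f=(1+e^{\varepsilon/4})^{-1}\in[0.4378,0.5]$ and $b=0.15$. Both values of $p$ lie in $[0.353,0.575]$. Lemma A.1 gives $g(f)\ge0.08164\varepsilon^2$ and $r(f)\ge0.12304\varepsilon^2$.

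Since $e^{fx}\le1-f+fe^x\le(1+e^x)/2$,

$$0.92\le2\tanh(1/2)\le d\le2\sinh(1/2)\,e^{0.0622}\le1.11.$$

Thus $b':=db\in[0.138,0.167]$, and (11) gives

$$-\varepsilon^{-2}\log\Gamma\ge0.08164+0.017u-\tfrac18\big(u-(1-u)b'\big)^2.$$

The right side is concave in $u$. The expression being squared has absolute value at most $0.033$ at $u=0.115$, and at most $0.124$ at $u=0.23$. The two endpoint values are therefore at least $0.0834$ and $0.0836$. Both exceed $1/12\ge\mathcal E(\varepsilon)/\varepsilon^2$.

*6) Treat $0.23\le u\le0.77$.* Use instead binary randomized response on $\mathbf 1\{x=\dagger\}$. Then $\Gamma=\cosh((u-\frac12)\varepsilon)/\cosh(\varepsilon/2)$. By concavity of $\tanh$,

$$-\log\Gamma\ge\int_{0.27}^{0.5}\varepsilon\tanh(s\varepsilon)\,ds\ge\varepsilon^2\log\frac{\cosh0.5}{\cosh0.27}>0.084\,\varepsilon^2\ge\mathcal E(\varepsilon).\qquad∎$$

## Appendix B. Proofs of the Lower Bounds

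In this appendix $\theta$ is uniform on $I$. Passing to $\mu$ loses at most the factor $c_0$ in any nonnegative expectation.

*Proof of Theorem III.1.*

*1) Reduce each channel to two likelihood values.* Condition on the public randomness and on the earlier reports. The next report has a jointly measurable density $k(z\mid\theta)$. It can be chosen continuous in $\theta$, by the Gaussian convolution, and such that $k(z\mid\theta)\le e^\varepsilon k(z\mid\theta')$. With $k_0(z)=\inf_\theta k(z\mid\theta)$, write

$$k(z\mid\theta)=k_0(z)\big(1+(e^\varepsilon-1)u(z,\theta)\big),\qquad0\le u\le1.$$

Append a coordinate $v\in[0,1]$ to the report. Give $(z,v)$ the density $k_0(z)e^{\varepsilon\xi}$, where $\xi=\mathbf 1\{v<u(z,\theta)\}$. The law of $z$ is unchanged.

Let $\nu$ be the probability measure on $(z,v)$ with density proportional to $k_0(z)$. The augmented density integrates to one for every $\theta$, so $f=\nu(\xi=1)$ does not depend on $\theta$. Relative to $\nu$, that density is

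$$\exp(\varepsilon\xi-\psi_f(1)).\tag{12}$$

*2) Change the measure.* Write $\xi_i,f_i,\psi_i,g_i$ for the quantities of user $i$. For $s\in\{0,1/3,1\}$, let $P_s$ be the joint law in which the $i$th report has conditional density $\exp(s\varepsilon_i\xi_i-\psi_i(s))$. Then $P_1$ is the true law, and under $P_0$ the transcript is independent of $\theta$. Define

$$\imath:=\log\frac{dP_{1/3}}{dP_0}=\sum_i\Big(\frac{\varepsilon_i\xi_i}{3}-\psi_i(1/3)\Big).$$

By Lemma A.1, on every path,

$$\log\frac{dP_1}{dP_{1/3}}=2\imath-\sum_ig_i(f_i)\ge2\imath-E_n.\tag{13}$$

*3) Bound the accuracy under the tilted law.* Under $P_{1/3}$, the $i$th increment of $\imath$ has conditional mean $\int_0^{1/3}s\psi_i''(s)\,ds\le\varepsilon_i^2/72$. Its conditional variance is at most $\varepsilon_i^2/36$. Chebyshev's inequality gives

$$P_{1/3}\big(\imath>S_n/72+\sqrt{S_n}/2\big)\le1/9.$$

Put $B=1+\sum_i\varepsilon_i$ and $a=D/(33B)$. For each integer $j$,

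$$P_{1/3}\big(|\widehat\theta-\theta|\le ae^{-\imath},\ j-1<\imath\le j\big)\le e^jP_0\big(|\widehat\theta-\theta|\le ae^{1-j}\big)\le2ea/D.$$

Since $|\imath|\le\sum_i\varepsilon_i/3$, at most $2B$ values of $j$ occur. These probabilities therefore sum to at most $1/3$. Thus, with $P_{1/3}$-probability at least $1/2$,

$$(\widehat\theta-\theta)^2\ge a^2e^{-2\imath}\ge a^2e^{-S_n/36-\sqrt{S_n}}=:2s_0.$$

*4) Apply the CVaR representation.* For $s\le s_0$, the excess loss on this event is at least $a^2e^{-2\imath}/2$. By (13),

$$\mathbb E_{P_1}\big((\widehat\theta-\theta)^2-s\big)_+\ge a^2e^{-E_n}/4.$$

Hence (4) is at least $\min\{s_0,\ c_0a^2e^{-E_n}/(4\delta)\}$. This proves (6).

*5) Prove the local bound.* For levels at most one, the transcript laws at $\theta$ and $\theta+2\Delta$ have KL divergence at most $16S_n\Delta^2/\sigma^2$. This is the contraction inequality of [3] combined with the chain rule, as in [1, Prop. VII.3].

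By the Bretagnolle–Huber inequality, the two probabilities of an error of at least $\Delta$ sum to at least $\frac12e^{-16S_n\Delta^2/\sigma^2}$. For $\Delta\le D/4$, averaging over the pairs contained in $I$ gives

$$\Pr\nolimits_\mu(|\widehat\theta-\theta|\ge\Delta)\ge\tfrac{c_0}{8}e^{-16S_n\Delta^2/\sigma^2}.$$

Take $16\Delta^2=\min\{D^2,\sigma^2(1+L)/S_n\}$ and apply (5). ∎

*Proof of Proposition III.3.* Condition on the public randomness and use (12). For two parameters $\theta,\theta'$ and one user, let $q=\nu(\xi_\theta=1,\xi_{\theta'}=0)$. The opposite pattern also has mass $q$, so $q\le\min\{f,1-f\}$.

Put $s=e^{\varepsilon/2}$. The Hellinger affinity of the two report laws is $1-x$, where

$$x=\frac{q(s-1)^2}{1-f+fs^2}\le\frac{(s-1)^2}{1+s^2}\le0.114.$$

For independent uniform $\theta,\theta'$, Jensen's inequality gives $\mathbb Eq\le f(1-f)$. Since $1/f+s^2/(1-f)\ge(1+s)^2$, it follows that $\mathbb Ex\le\tanh^2(\varepsilon/4)\le\varepsilon^2/16$. Also, $-\log(1-x)\le1.07x$ in the stated range.

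By Markov's inequality, the affinity of the full transcripts is at least $e^{-S_n/14}$ for a fraction at least $0.06$ of the pairs. A fraction at least $0.04$ also satisfy $|\theta-\theta'|\ge D/100$.

Fix such a pair. Under the normalized geometric mean of its two laws, the log-likelihood ratio $\Lambda$ is a sum of independent symmetric variables bounded by $\varepsilon_i$. Hence

$$\int\min(dP_\theta,dP_{\theta'})\ge e^{-S_n/14}\,\mathbb Ee^{-|\Lambda|/2}\ge e^{-S_n/14-\sqrt{S_n}/2}.$$

The left side lower bounds the sum of the two probabilities of an error of at least $D/200$. Average over pairs and apply (5). ∎

## Appendix C. Proofs of the Upper Bound and the Exact Exponent

*Proof of Theorem IV.2.* Fix integers $m,J\ge2$, and take $n$ large in terms of them. The constants $C$ below do not depend on $m$ or $J$.

Put $\sigma_0=\max\{\sigma,e^{-n}\}$. If $\sigma_0\ge n^{-J-2}$, the estimator $0$ suffices with $M_n\ge n^{J+2}$. Otherwise set

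$$H=\lfloor(n\sigma_0)^{-1/(J+1)}\rfloor,\qquad N=H^{J+1},\qquad\mathcal X=\{0,\dots,N-1\}.$$

Then $n\le H\le e^{n/(J+1)}$ and $n\sigma_0\le1/N\le2^{J+1}n\sigma_0$.

*1) Reduce the noisy observations to symbols.* Draw a public $U_0\sim\operatorname{Unif}[0,2]$. Set

$$\vartheta=(\theta+1+U_0)/4,\qquad\widetilde X_i=(X_i+1+U_0)/4,\qquad x=\lfloor N\vartheta\rfloor.$$

For each $\theta$, the variable $\vartheta$ has density at most $2$ on $[0,1]$.

Divide the users into $\lceil n/m\rceil$ consecutive blocks of size at most $m$. For block $t$, draw a public $U_t\sim\operatorname{Unif}[0,1)$. A user's symbol is $\lfloor N\widetilde X_i+U_t\rfloor$, clipped to $\mathcal X$. The channel applied to this symbol will depend only on earlier reports.

Except with probability $mN\sigma\le m/n$, all users in the block hold one common symbol in $\mathcal N_x:=\{x,x+1\}\cap\mathcal X$. Let $\ell_t(y)$ be the probability of the block's reports if all its users hold $y$. By privacy, any sequence of symbols gives these reports probability at most $e^m\ell_t(x)$. For $n\ge me^m$, their probability given $\vartheta$ and the earlier reports is therefore at most $2\sum_{y\in\mathcal N_x}\ell_t(y)$.

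Define positive weights on $\mathcal X$ by

$$\pi_0\equiv1/N,\qquad\pi_t=2T(\pi_{t-1}\ell_t),\qquad(T\pi)(y):=\sum_{|y'-y|\le1}\pi(y').$$

By induction, for each $y\in\mathcal N_x$, the number $N\pi_t(y)$ bounds the probability of all reports so far given $\vartheta$. Thus the final weights $\pi_{\rm end}$ satisfy, for every $F\ge0$,

$$\mathbb E_\theta F(x,Z^n)\le2\sum_{z^n}\sum_{y\in\mathcal X}\pi_{\rm end}(y)F(y,z^n).\tag{14}$$

*2) Define a potential at each scale.* For $j=1,\dots,J$, partition $\mathcal X$ into a family $\mathcal G_j$ of intervals, each with $h_j=NH^{-j}$ points.

After $t$ blocks, a *$j$-window* is any interval with at most $h_j+2t$ points. Since $t\le n\le h_j$, a window has at most $3h_j$ points and meets at most four members of $\mathcal G_j$. Define

$$W_j(\pi)=H^{-2j/3}\sum_{B\in\mathcal G_j}\pi(B)^{1/3},\qquad V_j(\pi)=\min_{j\text{-windows }P}W_j(\pi\mathbf 1_{P^c}).$$

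With $\zeta=e^{-m}/(100J)$ and $\gamma=m^{-2}$, put

$$\Psi_j=\min\big\{W_jV_j^2,\ \zeta^{2-3\beta}W_j^{3-3\beta}V_j^{3\beta}\big\},\qquad\Psi=\Big(\sum_{j=1}^J(n^{-j}\Psi_j)^\gamma\Big)^{1/\gamma}.$$

We use the following properties.

- Each $W_j$ is subadditive, $W_{j+1}\le W_j$ by concavity, and $H^{-2j}\pi(\mathcal X)\le W_j^3$.
- If $\pi$ is supported in a $j$-window, then $W_j^3\le16H^{-2j}\pi(\mathcal X)$.
- Each $\Psi_j$ is monotone and homogeneous of degree one in $\pi$, and $V_j^3\le\Psi_j\le W_j^3$.
- Initially, $\Psi(\pi_0)\le J^{1/\gamma}$.

The operator $T$ increases $W_j$ by a factor of at most $3^{4/3}$. The same holds for $V_j$ once the window is extended by one point at each end. Hence applying $2T$ and passing to the next window size multiplies $\Psi$ by at most $162$.

*3) Choose the channels for one block.* Let $\pi$ be the current weights, and let $P_j$ attain $V_j(\pi)$. Call level $j$ *settled* if $V_j\le\zeta W_j$. This is exactly when the second term attains the minimum in $\Psi_j$.

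Let $k$ be the first unsettled level, with $k=J+1$ if there is none. Put

$$P=\bigcap_{j<k}P_j,\qquad\omega_j=(n^{-j}\Psi_j/\Psi)^\gamma.$$

The empty intersection is $\mathcal X$, and $\sum_j\omega_j=1$. Step 4 shows that $P$ is nonempty.

Call the block *active* if $k\le J$ and $\omega_k\ge1/m$. In an active block, take $\eta=1-\omega_k$. The groups are the nonempty sets among

$$P\cap P_k\qquad\text{and}\qquad(P\setminus P_k)\cap B,\quad B\in\mathcal G_k.$$

In an inactive block, take $\eta=1$ and the single group $P$.

In both cases, map all symbols outside $P$ to $\dagger$. Give the groups their $\pi$-masses, and set $q_\dagger=1$. Apply Lemma IV.1 to each user in turn, multiplying the masses by the likelihood after each report.

Let $\ell$ be the block likelihood and $\ell_\dagger$ its value at $\dagger$. All these values are within a factor $e^m$ of one another. Put

$$\bar\ell=(\pi\ell)(P)/\pi(P),\qquad Y=\bar\ell^{\,1-\beta}\ell_\dagger^\beta.$$

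Let $A$ and $A'$ be the values of the functional $A$ before and after the block. Iterating the lemma gives

$$\sum_{\text{block reports}}(A'/A)^{1-\eta}Y^\eta\le\exp\Big(-\sum_{i\in\text{block}}\mathcal E(\varepsilon_i)\Big),\tag{15}$$

where the first factor is omitted when $\eta=1$. We next bound $\rho_j:=\Psi_j(\pi\ell)/\Psi_j(\pi)$, keeping the window sizes fixed.

*4) Bound the settled levels.* For $j<k$, we have $W_j\le W_j(\pi\mathbf 1_{P_j})+\zeta W_j$. Hence $W_j^3\le17H^{-2j}\pi(\mathcal X)$, and

$$\pi(P^c)\le\sum_{j<k}H^{2j}V_j^3\le17J\zeta^3\pi(\mathcal X)\le e^{-m}\pi(\mathcal X).$$

In particular, $P\ne\emptyset$ and $(\pi\ell)(\mathcal X)\le2\bar\ell\,\pi(\mathcal X)$. The likelihood equals $\ell_\dagger$ on $P_j^c$, so

$$V_j(\pi\ell)\le\ell_\dagger^{1/3}V_j,\qquad W_j(\pi\ell)\le(32\bar\ell)^{1/3}W_j+\zeta\ell_\dagger^{1/3}W_j\le C\bar\ell^{\,1/3}W_j.$$

Using the second term in $\Psi_j$ gives $\rho_j\le CY$.

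*5) Bound level $k$ in an active block.* For $j<k$, we have $\omega_j\le m\omega_k$. Since level $k$ is unsettled,

$$V_j^3\le\Psi_j\le\frac{m^{1/\gamma}}{n}\Psi_k\le\frac{m^{1/\gamma}}{n\zeta}V_k^3.$$

For large $n$, it follows that

$$W_k(\pi\mathbf 1_{P^c})\le\sum_{j<k}V_j\le\tfrac12e^{-m}V_k(\pi).$$

Subadditivity gives $V_k(\pi)\le V_k(\pi\mathbf 1_P)+W_k(\pi\mathbf 1_{P^c})$, so $V_k(\pi\mathbf 1_P)\ge V_k(\pi)/2>0$. Every group lies in a $k$-window. Thus there are at least two groups, and $A>0$.

The likelihood varies by a factor of at most $e^m$, so $W_k(\pi\ell\mathbf 1_{P^c})\le V_k(\pi\ell\mathbf 1_P)$. Use a window containing the heaviest updated group, and apply (9):

$$\Psi_k(\pi\ell)\le8\,W_k(\pi\ell\mathbf 1_P)\,V_k(\pi\ell\mathbf 1_P)^2\le512\,H^{-2k}A'.$$

For the initial masses, order $P\cap P_k$ first if it is nonempty. This gives

$$H^{-2k}A\le W_kV_k^2+V_k^3\le2\Psi_k(\pi).$$

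Hence $\rho_k\le CA'/A$.

*6) Combine the levels.* For $j>k$, we have $\Psi_j\le W_k^3\le\zeta^{-2}\Psi_k$. Thus $\omega_j\le(n\zeta^2)^{-\gamma}$, and $\sum_{j>k}\omega_j\le1/m$ for large $n$. The levels not covered by Steps 4 and 5 therefore have total weight at most $2/m$.

By monotonicity and homogeneity, every $\rho_j$ lies between the smallest and largest likelihood values. So does $Y$. In particular, $\rho_j\le e^mY$, and the numbers $\log\rho_j$ lie in an interval of length $m$. Hoeffding's lemma gives

$$\frac{\Psi(\pi\ell)}{\Psi(\pi)}=\Big(\sum_j\omega_j\rho_j^\gamma\Big)^{1/\gamma}\le e^{\gamma m^2/8}\prod_j\rho_j^{\omega_j}\le C(A'/A)^{1-\eta}Y^\eta.$$

Combining this with (15) and Step 2, and iterating over the blocks,

$$\sum_{z^n}\Psi(\pi_{\rm end})\le C^{\lceil n/m\rceil}J^{1/\gamma}e^{-E_n}.$$

*7) Estimate the mean.* Let $\widehat x$ be a median of $\pi=\pi_{\rm end}$, and set $\widehat\theta=4\widehat x/N-1-U_0$. A window carrying more than half the mass contains $\widehat x$. Hence, whether or not $P_j$ does so,

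$$\pi\{y:|y-\widehat x|>3h_j\}\le2\pi(P_j^c)\le2H^{2j}\Psi_j.$$

Sum over the shells $3h_j<|y-\widehat x|\le3h_{j-1}$, where $h_0=N$ and $h_J=H$:

$$\sum_{|y-\widehat x|>3H}\pi(y)\frac{(y-\widehat x)^2}{N^2}\le18H^2\sum_j\Psi_j\le18JH^2n^J\Psi.$$

Since $|\widehat\theta-\theta|\le4(|\widehat x-x|+1)/N$, inequality (14) gives

$$\mathbb E_\theta\big[(\widehat\theta-\theta)^2\mathbf 1\{|\widehat\theta-\theta|>16H/N\}\big]\le C^{1+\lceil n/m\rceil}J^{1+1/\gamma}H^2n^Je^{-E_n}.$$

The cutoff satisfies $16H/N\le2^{J+5}nH\sigma_0$. If $\sigma<e^{-n}$, its square is at most $e^{-E_n}$ for large $n$, so the errors below the cutoff can be added to the right side.

Thus, for fixed $m$ and $J$, the claim holds with $\limsup n^{-1}\log M_n\le C(1/m+1/J)$. Every condition on $n$ depends only on $m$ and $J$. Letting both tend to infinity sufficiently slowly gives $M_n=e^{o(n)}$. The finitely many remaining values of $n$ are covered by the estimator $0$ and $M_n=e^n$. ∎

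*Proof of Theorem IV.3.* For the upper bound, use Theorem IV.2 and take $s=M_n^2\sigma^2$ in (4).

For the lower bound, (3) gives $L\le S_n/19\le E_n-S_n/36$. Hence (6) is at least $c_\mu(n+1)^{-2}e^{-\sqrt n}e^{-E_n}/\delta$. Also, (7) is at least $c_\mu\sigma^2/n$. ∎

## Appendix D. Proofs of the Consequences

*Proof of Theorem V.1.* Part (b) follows from (8), and the lower bound in (a) is (7). For the upper bound, divide the users into three consecutive batches. Choose each of the last two to have $\sum\varepsilon_i^2\in[\lambda S_n/8,\lambda S_n/8+1]$.

Below, $c>0$ may depend on $\lambda$ and on $\liminf S_n/n$. Put $t_i=\tanh(\varepsilon_i/2)\ge0.46\varepsilon_i$.

*1) Localize to a subexponential range.* By (3), the first batch has total exponent at least $(1-\lambda/2)E_n$ for large $n$. Theorem IV.2 gives an estimate $\theta_1$ and a number $3\le M=e^{o(n)}$ with

$$\mathbb E_\theta\big[(\theta_1-\theta)^2\mathbf 1\{|\theta_1-\theta|>M\sigma\}\big]\le\sigma^2e^{-cn}.$$

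*2) Localize to the noise scale.* Partition the line into cells of length $\sigma$. For each user in the second batch, assign independent public fair signs $\chi_i(B)$ to the cells. The user applies randomized response to the sign of the cell containing $X_i$. Then $\sum_it_iZ_i\chi_i(B)/\sum_it_i^2$ is unbiased for $\Pr_\theta(X_1\in B)$.

Among the cells meeting $[\theta_1-M\sigma,\theta_1+M\sigma]$, choose one that maximizes this statistic, and let $\theta_2$ be its center. The cell containing $\theta$ has probability above $0.34$. A cell at distance at least $\sigma$ from $\theta$ has probability below $0.16$.

Suppose $|\theta_1-\theta|\le M\sigma$. Hoeffding's inequality and a union bound over $O(M)$ cells show that $|\theta_2-\theta|\le2\sigma$, except with probability $e^{-cn}$.

*3) Refine the estimate.* The last batch applies randomized response to $\operatorname{sgn}(X_i-\theta_2)$. The statistic $\sum_it_iZ_i/\sum_it_i^2$ has mean $2\Phi((\theta-\theta_2)/\sigma)-1$, where $\Phi$ is the standard normal distribution function. Clip it to the range corresponding to $|\theta-\theta_2|\le2\sigma$, and invert to obtain $\widehat\theta$.

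The inverse is $C\sigma$-Lipschitz. When Steps 1 and 2 succeed, Hoeffding's inequality gives

$$\Pr\big((\widehat\theta-\theta)^2>y\big)\le2e^{-y/v},\qquad v:=C\sigma^2/(\lambda S_n).$$

On every path, $|\widehat\theta-\theta_1|\le2M\sigma$. Failures of the first two steps therefore contribute at most $\sigma^2e^{-cn}$ to the expected squared error, after decreasing $c$.

Taking $s=vL$ in (4) bounds the CVaR by $v(L+2)+\sigma^2e^{L-cn}$. The last term is negligible because $L=o(n)$. ∎

*Proof of Corollary V.3.* The lower bound follows from (8) and (3).

Binary randomized response has capacity at least $\frac12\tanh^2(\varepsilon/2)>0.106\varepsilon^2$. Cover $[-1,1]$ by a randomly shifted grid with $N=\lceil e^{0.105n\varepsilon^2}\rceil$ cells of length $2/(N-1)$. By the channel coding theorem, these cells have a code of length $n$ whose maximal error probability tends to zero.

User $i$ privatizes the $i$th bit of the codeword of the cell nearest to $X_i$. All users fall in the cell of $\theta$, except with probability $nN\sigma\to0$. The squared error is therefore at most $Ce^{-0.21n\varepsilon^2}$ with probability tending to one. ∎

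## Appendix E. Proof of the Dependence on Order

Throughout this appendix, $\varepsilon=500$.

*Proof of Theorem VI.1(a).*

*1) Keep three candidates through the first class.* Fix three parameters with consecutive spacing $D/3$. If three positive numbers have ratios at most $e^{1/2}$, the logarithm of their arithmetic-to-geometric mean ratio is at most

$$\max\Big\{\log\frac{e^{1/2}+2}{3e^{1/6}},\ \log\frac{2e^{1/2}+1}{3e^{1/3}}\Big\}<0.0291.$$

Indeed, this quantity is convex in the logarithms of the numbers, so it is maximized at a vertex of $[0,1/2]^3$.

Apply the inequality to each of the first $1000k$ reports. The three transcript densities satisfy

$$\int(p_1p_2p_3)^{1/3}\ge e^{-29.1k}.$$

For each transcript, some pair has $\sqrt{p_xp_y}\ge(p_1p_2p_3)^{1/3}$. By privacy, this pair also has $|\log(p_x/p_y)|\le500k=k\varepsilon$.

*2) Keep that pair through the second class.* Two laws $P,P'$ with likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$ can be generated from one randomized-response bit. According to the value of the bit, sample from $(e^\varepsilon P-P')/(e^\varepsilon-1)$ or from $(e^\varepsilon P'-P)/(e^\varepsilon-1)$. Thus, for this pair, the last $k$ reports can be simulated from $k$ independent such bits.

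A bit string with $j$ ones has probabilities $(2\cosh(\varepsilon/2))^{-k}e^{\pm(2j-k)\varepsilon/2}$ under the two candidates. Choose $j$ with $|\log(p_x/p_y)+(2j-k)\varepsilon|\le\varepsilon$. This one string shows that any test between the pair, with errors weighted by $p_x$ and $p_y$, has total error at least

$$e^{-\varepsilon/2}\sqrt{p_xp_y}\,\big(2\cosh(\varepsilon/2)\big)^{-k}.\tag{16}$$

*3) Average over the prior.* Integrate (16) over the first transcript, and then over the triples that partition $I$. For large $k$,

$$\Pr\nolimits_\mu(|\widehat\theta-\theta|\ge D/6)\ge e^{-279.2k}>\delta.$$

Now apply (5). ∎

*Proof of Theorem VI.1(b).*

*1) Discretize.* Cover $[-1,1]$ by a randomly shifted grid with $N=\lceil e^{k/20}\rceil$ cells of length $2/(N-1)$. Each user takes the nearest cell as input. All users hold the cell of $\theta$, except with probability $nNe^{-n}$. We analyze the experiment in which they always do, and add this probability at the end.

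Let $\pi_x$ be the likelihood of cell $x$, initially $1$. Define

$$\Gamma_2=\Big(\sum_{x<y}(\pi_x\pi_y)^{1/4}\Big)^2,\qquad\Gamma_3=\sum_{x<y<w}(\pi_x\pi_y\pi_w)^{1/3}.$$

*2) Reduce the cells to two candidates.* Let $M=\lceil e^{\varepsilon/3}\rceil$. Each of the first $k$ users applies $M$-ary randomized response to a label $h(x)\in\{1,\dots,M\}$. Output $z$ then has probability at most $e^{-\varepsilon}e^{\varepsilon\mathbf 1\{h(x)=z\}}$.

To choose $h$, give pairs of cells weights proportional to $(\pi_x\pi_y)^{1/4}$, with total weight one. Let $q$ be the weight of the pairs with equal labels. For independent uniform labels, $\mathbb Eq=1/M$. The updated $\Gamma_3$, summed over outputs, has expectation at most

$$Me^{-\varepsilon}(1+e^{\varepsilon/3}/M)^3\Gamma_3\le8Me^{-\varepsilon}\Gamma_3.$$

By Markov's inequality, some $h$ makes both quantities at most three times these bounds. Use that $h$. The summed update of $\Gamma_3$ is then at most $48e^{-2\varepsilon/3}\Gamma_3\le e^{-329}\Gamma_3$.

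Let $\lambda_z$ be the weight of the pairs with exactly one label equal to $z$. Then $\lambda_z\le1$ and $\sum_z\lambda_z\le2$, so $\sum_z\lambda_z^2\le2$. By Minkowski's inequality, the summed update of $\Gamma_2$ is at most

$$e^{-\varepsilon}\big(\sqrt M+\sqrt2\,e^{\varepsilon/4}+qe^{\varepsilon/2}\big)^2\Gamma_2\le e^{1-\varepsilon/2}\Gamma_2=e^{-249}\Gamma_2.$$

*3) Test the two candidates.* After these users, relabel the cells so that $\pi_1\ge\pi_2\ge\cdots$. Then

$$\sum_{x\ge3}\pi_x\le\Gamma_3,\qquad\sqrt{\pi_1\pi_2}\le\Gamma_2.$$

The remaining users apply binary randomized response to $\mathbf 1\{x=1\}$. Choose the more likely of cells $1$ and $2$, and output its center.

Each of these reports has affinity $1/\cosh(1/4)<e^{-0.0309}$ between the two cells. Initially $\Gamma_2\le N^4$ and $\Gamma_3\le N^3$. Hence, for every $\theta$, the probability of choosing the wrong cell is at most

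$$N^4e^{-279.9k}+N^3e^{-329k}+nNe^{-n}\le Ce^{-279.7k}.$$

The squared error is always at most $C$, and it is at most $C/N^2$ when the cell is correct. By (4), the CVaR is at most $C/N^2+Ce^{-0.2k}\le Ce^{-k/10}$. ∎
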